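# How Long Can a Multiple-Choice Question Stay Open? Termination Bounds for Cost Sensitive Crowdsourcing with a Dirichlet Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system that pays $C$ per answer and loses $L$ on a wrong result must decide when to stop asking. For two-choice questions with a Beta prior, Gao et al. bounded the number of answers that the leading choice can need. We ask whether additional choices can keep a question open longer.

We study the profit-maximizing strategy for $K$ choices under a Dirichlet prior with parameter $a$ for the correct choice and $b<a$ for each wrong one. Let $\Lambda=(a-b)L/C$. The two-choice bound $M\approx\Lambda/12$ holds unchanged for every $K$, provided $M\ge\max\{1,a-2b-1\}$. If $L/C\ge e$ and the leader has at least $25(a-b+1)^2\ln(L/C)$ answers, the strategy stops whenever the two-choice strategy stops on the two largest counts. For fixed $K,a,b$ and $\Lambda\to\infty$, we find two further sharp constants. The last time at which a strict leader can be doubted is asymptotic to $\Lambda/6$ for two choices, $10\Lambda/51$ for three, and $57\Lambda/284$ for every $K\ge4$. The longest run is asymptotic to $K\Lambda/12$ exactly when $K\le9$, and we determine its constant for all larger $K$.

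**Keywords:** Crowdsourcing, Optimal stopping, Multinomial selection

## 1. INTRODUCTION

Gao et al. [6] treat a crowdsourced question as an investment, which should continue only while further answers have positive expected profit. Their Termination Theorem says that a two-choice question should be closed once a strict leader has

$$M=\left\lceil \tfrac12\left(\tfrac{\Lambda}{6}-(a+b)\right)\right\rceil \tag{1}$$

answers. This number limits both the strategy table and the bill for a single question. They remark that a Dirichlet prior extends their model to more choices, but do not examine what becomes of the bound.

There are three reasons to expect it to fail. First, the leader has $K-1$ rivals, and adding up pairwise bounds loses a factor of order $K$. Second, after a given number of answers, a tie among many choices is more profitable to break than a tie between two. Third, a tied question can absorb answers for trailing choices while the largest count stays fixed.

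We determine the effect of each. All results concern the optimal strategy under the symmetric prior of Section 3. Our contributions are as follows.

- We prove that (1) is valid for every $K$ when $M\ge\max\{1,a-2b-1\}$ (Theorem 4.2).
- We show that, once the leader has $25(a-b+1)^2\ln(L/C)$ answers, every stopping decision of the two-choice table is also optimal for $K$ choices (Theorem 4.3). The logarithm is necessary in a bound that is uniform in $K$ and $b$.
- We give an asymptotically sharp deadline for strict leaders. Its constant stops growing at four choices (Theorem 5.1).
- We find the asymptotic length of the longest run for each fixed $K$. It is proportional to $K$ up to nine choices and then saturates (Theorem 5.2).

Section 2 outlines the method and Section 3 defines the model. Section 4 gives termination rules based on the leading counts, and Section 5 gives rules based on the total number of answers. Section 6 collects numerical values, Section 7 discusses related work, and Section 8 concludes.

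## 2. OVERVIEW

One more answer raises the expected accuracy only when the lead is tied. A strategy therefore pays at every step and earns only at ties. We prove that a status is stopping by constructing a potential that bounds all future net earnings and vanishes at that status.

Rivals compete with one another for both posterior probability and answers. When $J$ choices are close, each pair holds about $2/J$ of the probability and receives about $2/J$ of the answers. The leader belongs to $J-1$ pairs, and $(J-1)(2/J)^2\le1$. This is why $K$ disappears in Section 4.

Near the deadline, a close race resembles a birthday experiment, in which choices join the tie until one of them is drawn again. The constants of Section 5.1 come from the duration of that experiment.

## 3. PRELIMINARIES

**Question model.** Fix $K\ge2$ and $a>b>0$, and put $d=a-b$.

ASSUMPTION 1. *The correct choice is uniform on $\{1,\dots,K\}$. Given that it is $i$, a vector $p$ is drawn from the Dirichlet distribution with parameter $a$ in position $i$ and $b$ elsewhere. Given $p$, the answers are independent with distribution $p$.*

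For $K=2$ this is the model of [6]. In general, a worker's accuracy has distribution $\mathrm{Beta}(a,(K-1)b)$. Comparisons between different $K$ keep $a$ and $b$ fixed. Our non-asymptotic bounds hold for all $b$, so they also cover a $b$ that shrinks with $K$.

**Question status.** A status is a vector $x$ of answer counts. Choices with the largest count are *leaders*, and a leader is *strict* if it is the only one. We write $X_t$ for the status after $t$ further answers, and $x+e_k$ for $x$ with one more answer for choice $k$.

**Profit.** Each answer costs $C$ once, and a wrong result costs $L$. We measure profit in units of $C$ and put $\lambda=L/C$, so that $\Lambda=\lambda d$. The *gain* $G(x)\ge0$ is the optimal expected profit at $x$ minus the profit of stopping there. A status is *continuing* if $G(x)>0$, and *stopping* otherwise.

**Question run.** A run starts at the zero status, adds one answer at a time, and ends at its first stopping status. Every run has positive probability.

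**Table 1: Notations for a status $x$**

| Symbol | Meaning |
|---|---|
| $n$, $m$, $l$ | total, largest and second largest count ($l=m$ at a tie) |
| $j$, $s$ | number of choices with count $m$, and with count $m-1$ |
| $y_i$, $y$ | $b+x_i$ and $b+m$ |
| $Z$ | $\sum_i y_i+d=n+a+(K-1)b$ |
| $\pi_i$, $\pi$ | posterior probability that $i$ is correct, and $\max_i\pi_i$ |
| $w(y)$ | $\Gamma(y+d)/\Gamma(y)$ |
| $\rho$ | $w(y-1)/w(y)=(b+m-1)/(a+m-1)$, for $m\ge1$ |

## 4. TERMINATION BY THE LEADING COUNTS

### 4.1 Accuracy Estimation

The marginal income of accuracy is $MI(x)=E[\pi(X_1)]-\pi(x)$.

THEOREM 4.1. *We have $\pi_i=w(y_i)/\sum_k w(y_k)$ and $MI(x)=(j-1)d\pi/Z$.*

PROOF. Given that $i$ is correct, the likelihood of an answer sequence is $w(y_i)$ times a factor independent of $i$. The next answer is then $k$ with probability $(y_k+d\,\mathbf 1_{k=i})/Z$. Hence

$$E[\pi(X_1)]=\frac1Z\sum_k\max_i\pi_i\,(y_k+d\,\mathbf 1_{k=i}).$$

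The function $w$ is increasing, and $w(y_k)(y_k+d)=y_kw(y_k+1)$. So the maximum is $\pi y_k$ if $k$ is not a leader, and $\pi(y_k+d)$ if it is. The sum equals $\pi(Z+(j-1)d)$. □

Put $g(x)=\Lambda(j-1)\pi/Z-1$. By optional stopping,

$$G(x)=\sup_\tau E\sum_{t<\tau}g(X_t)=\max\{0,\;g(x)+E[G(X_1)]\}, \tag{2}$$

where $\tau$ ranges over stopping times with finite mean. Since $(j-1)\pi<1$, we have $G=0$ whenever $Z\ge\Lambda$. Thus no run has more than $\lceil\Lambda\rceil$ answers, and we may use backward induction on $n$.

For a set $I$ of choices, write $\pi_I=\sum_{i\in I}\pi_i$. Bayes' rule gives, for any function $f$,

$$E[\pi_I(X_1)f(X_1)]=\pi_I(x)\,E[f(X_1)\mid\text{the correct choice is in }I]. \tag{3}$$

LEMMA 4.1. *Let $\mathcal S$ be a set of statuses closed under adding answers.*

*(a) If $U\ge0$ and $g+E[U(X_1)]\le U$ on $\mathcal S$, then $G\le U$ on $\mathcal S$.*

*(b) Let $V\ge0$ vanish at statuses with a strict leader. Suppose that throughout $\mathcal S$,*

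$$\Lambda(j-1)+\sum_{k:\,x_k<m}y_k\,[V(x+e_k)-V(x)]-(jy+d)V(x)\le Z/\pi. \tag{4}$$

*Then every status in $\mathcal S$ with a strict leader is stopping.*

PROOF. Part (a) follows from (2) by backward induction. For (b), take $U=\pi V$ and let choice 1 be a leader. An answer for any leader creates a strict leader, so $U$ becomes zero. After any other answer, choice 1 still leads. By (3) with $I=\{1\}$,

$$E[U(X_1)]=\frac{\pi}{Z}\sum_{k:\,x_k<m}y_kV(x+e_k).$$

As $Z=\sum_{k:\,x_k<m}y_k+jy+d$, the condition in (a) is exactly (4). □

### 4.2 Decision Making

THEOREM 4.2 (TERMINATION THEOREM). *Let $M_*=\max\{M,\,a-2b-1,\,1\}$, with $M$ as in (1). For every $K$, a status with a strict leader and $m\ge M_*$ is stopping.*

PROOF. On $\mathcal S=\{m\ge M_*\}$ we have $\Lambda\le6(2y+d)$, $y\ge d-1$ and $y>1$. Take $V=4(j-1)$, and put

$$A=jy+d,\qquad B=y-1+d,\qquad S=s(y-1).$$

Then $Z\ge A+S$ and $1/\pi\ge j+s\rho=j+S/B$. So (4) follows from

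$$(j-1)\,[6(2y+d)-4A]+4S\le(A+S)(j+S/B). \tag{5}$$

If $j=1$, then $B<A$, and the right side is at least $(A+S)^2/A\ge4S$.

If $j=2$, then $A=2y+d$, and (5) reduces to $2S\le S(A+S)/B$. This is trivial for $s=0$. For $s\ge1$ we have $A+S\ge3y-1+d\ge2B$, because $y\ge d-1$.

If $j\ge3$, the left side is at most $2(j-1)d+4S$. Since $A\ge B$, the right side is at least $j^2y+jd+4S$. Finally, $(j-2)d\le j^2y$ because $d\le y+1\le2y$. □

The first choice to reach $M_*$ is a strict leader. Hence no count in a run exceeds $M_*$, and a run has at most $K(M_*-1)+1$ answers.

### 4.3 Reduction to Two Choices

Let $G_2$ be the gain in the two-choice problem with the same $a$, $b$ and $\lambda$. The next theorem transfers the stopping decisions of that problem to any number of choices.

THEOREM 4.3. *Suppose $\lambda\ge e$ and $m\ge25(d+1)^2\ln\lambda$. For every $K$, if $G_2(m,l)=0$, then every status with two largest counts $m$ and $l$ is stopping.*

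We need two facts about $G_2$, which we prove afterwards.

LEMMA 4.2. *(a) If $l<m$, then both $G_2(m+1,l)$ and $G_2(m,l)$ are at most $G_2(m,l+1)$.*

*(b) If $l\le m$, $\lambda\ge1$ and $G_2(m,l)>0$, then $m-l\le d+2\sqrt{(a+m)\ln\lambda}$.*

PROOF OF THEOREM 4.3. Let choice 1 be a leader of the given status, and let $\mathcal S=\{x:x_1\ge25(d+1)^2\ln\lambda\}$. For $i\ne1$ define

$$F(x_1,x_i)=\lambda\,\frac{(\pi_i-\pi_1)^+}{\pi_1+\pi_i}+G_2(x_1,x_i).$$

This is the optimal two-choice profit in excess of returning choice 1 immediately. Let $D_i$ be its expected change over one step of the two-choice process. The posterior of choice 1 is a martingale, so (2) gives $D_i\le1$. Call $i$ *active* if $D_i>0$.

*Step 1: active rivals are close to choice 1.* Put $\alpha_i=w(y_i)/w(y_1)$ and $\beta_i=y_i/(y_1+d)$. We claim that $\alpha_i\beta_i\ge1/2$ for every active $i$.

If $x_i<x_1$ and $G_2(x_1,x_i+1)=0$, Lemma 4.2(a) shows that $F$ vanishes at both successors, so $i$ is not active. By Lemma 4.2(b), an active $i$ therefore satisfies

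$$x_1-x_i\le1+d+2\sqrt{(a+x_1)\ln\lambda}.$$

The product $\alpha_i\beta_i$ increases with $x_i$, so we may assume $x_i\le x_1$. Then

$$\eta:=\frac{x_1-x_i+d}{a+x_1}\le\frac{2}{25(d+1)}+\frac{2}{5(d+1)}<\frac1{2(d+1)}.$$

We have $\beta_i=1-\eta$ and

$$\alpha_i=\prod_{k=x_i}^{x_1-1}\frac{b+k}{a+k}\ge1-\frac{d(x_1-x_i)}{a+x_i}\ge1-\frac{d\eta}{1-\eta}.$$

Hence $\alpha_i\beta_i\ge1-(d+1)\eta\ge1/2$.

*Step 2: a weighted sum of pair values grows slowly.* Define

$$\Psi=\sum_{i\ne1}(\pi_1+\pi_i)F(x_1,x_i).$$

Given that the correct choice is in $\{1,i\}$, the next answer lies in $\{1,i\}$ with probability $(y_1+y_i+d)/Z$. Conditionally on that event, it has the two-choice distribution. Let $\mathcal A$ be the set of active rivals. By (3),

$$E[\Psi(X_1)]-\Psi=\sum_{i\ne1}(\pi_1+\pi_i)\frac{y_1+y_i+d}{Z}D_i\le\frac{\sum_{\mathcal A}(1+\alpha_i)(1+\beta_i)}{(1+\sum_{\mathcal A}\alpha_i)(1+\sum_{\mathcal A}\beta_i)}.$$

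For distinct active $i$ and $k$, Step 1 gives $\alpha_i\beta_k+\alpha_k\beta_i\ge2\sqrt{\alpha_i\beta_i\alpha_k\beta_k}\ge1$. So the denominator minus the numerator is

$$1-|\mathcal A|+\sum_{i,k\in\mathcal A,\ i\ne k}\alpha_i\beta_k\ge1-|\mathcal A|+\binom{|\mathcal A|}2\ge0.$$

Thus $E[\Psi(X_1)]-\Psi\le1$ on $\mathcal S$.

*Step 3: the potential.* Put $U=\Psi-\lambda(\pi-\pi_1)$. It is nonnegative because $\Psi\ge\lambda\sum_i(\pi_i-\pi_1)^+$. Also,

$$g+E[U(X_1)]-U=E[\Psi(X_1)]-\Psi-1\le0.$$

Lemma 4.1(a) gives $G\le U$. At the given status, $F(m,x_i)=G_2(m,x_i)\le G_2(m,l)=0$ for all $i\ne1$, so $U=0$. □

PROOF OF LEMMA 4.2. (a) We prove $G_2(m+1,l)\le G_2(m,l+1)$ by backward induction on $m+l$. Let $c=G_2(m+1,l+1)$. By induction, both successors of $(m+1,l)$ have gain at most $c$. Since $g=-1$ there, $G_2(m+1,l)\le(c-1)^+$. Both successors of $(m,l+1)$ have gain at least $c$, by induction if $l+1<m$ and by symmetry otherwise. So $G_2(m,l+1)\ge(c-1)^+$.

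Applying (2) at $(m,l)$ now gives $G_2(m,l)\le(G_2(m,l+1)-1)^+$.

(b) Let choice 1 have count $m$. Even a customer who knew $p$ would prefer choice 2 only if $p_1<1/2$. Continuing costs at least one answer, so $G_2(m,l)>0$ implies $\lambda\Pr(p_1<1/2)>1$.

Assume $m-l>d$, as otherwise there is nothing to prove. The posterior of $p_1$ is a mixture of two distributions $\mathrm{Beta}(A,B)$, each with $A-B\ge m-l-d$ and $A+B\le2(a+m)$. Write such a variable as $\gamma_A/(\gamma_A+\gamma_B)$ with independent Gamma variables, and put $\xi=(A-B)/(A+B)$. The Chernoff bound and Pinsker's inequality give

$$\Pr(\gamma_A<\gamma_B)\le(1+\xi)^{-A}(1-\xi)^{-B}\le\exp\left(-\frac{(A-B)^2}{2(A+B)}\right).$$

Therefore $(m-l-d)^2<4(a+m)\ln\lambda$. □

In particular, when $\lambda\ge e$ and $m\ge25(d+1)^2\ln\lambda$, any lead above $d+2\sqrt{(a+m)\ln\lambda}$ ends the question. No union bound over rivals appears.

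The logarithmic threshold cannot be removed.

THEOREM 4.4. *For all large $m$, there are parameters with $d=1$ and $m\ge\frac12\ln\lambda$ such that $G_2(m,0)=0$ but $(m,0,\dots,0)$ is continuing.*

PROOF. Take $b=5^{-m}$, $a=1+b$, $K=5^m+1$ and $\lambda=m5^m$. Then $\ln\lambda\le2m$ and $w(y)=y$. With two choices, the error probability at $(m,0)$ is $b/(m+2b)<1/\lambda$, so that status is stopping.

With $K$ choices, the next answer is $k$ with probability $y_k/\sum_iy_i$, and initially $\sum_iy_i\le m+2$. Ask for $m+1$ more answers. They all go to one rival with probability at least

$$\frac{m!\,(m+1)!}{(2m+2)!}\ge\frac{4^{-m-1}}{m+1},$$

and then $\pi-\pi_1\ge1/(2m+3)$. As $\pi_1$ is a martingale,

$$G\ge\frac{m(5/4)^m}{4(m+1)(2m+3)}-(m+1),$$

which is positive for large $m$. □

## 5. TERMINATION BY THE NUMBER OF ANSWERS

### 5.1 The Deadline for a Strict Leader

Mark $j$ of $J$ items. Draw items uniformly with replacement, marking each one drawn, until an already marked item appears. Let $R_j(J)$ be the expected number of draws. Then $R_J(J)=1$ and

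$$R_j(J)=1+(1-j/J)R_{j+1}(J)=\int_0^\infty e^{-\xi}(1+\xi/J)^{J-j}\,d\xi, \tag{6}$$

where the integral satisfies the recursion by integration by parts. So $R_j(J)$ is decreasing and convex in $j$. The quantity $R_1(J)$ is Ramanujan's $Q$-function [5]. Define

$$\theta(J)=\frac1{R_1(J)}-\frac1J,\qquad\theta_K=\max_{2\le J\le K}\theta(J).$$

THEOREM 5.1 (DEADLINE THEOREM).

*(a) $\theta_2=1/6$, $\theta_3=10/51$, and $\theta_K=57/284$ for all $K\ge4$.*

*(b) Every status with a strict leader and $\rho Z\ge\theta_K\Lambda$ is stopping.*

*(c) Fix $K,a,b$ and let $\Lambda\to\infty$. The largest $n$ at which some run continues with a strict leader is $(\theta_K+o(1))\Lambda$.*

The proof uses two lemmas. Put $r=1/\theta_K$, and for $1\le j\le J\le K$ define

$$u(j,J)=r-(1+r/J)R_j(J),\qquad v(j,J)=\max\{u(j,J),0\}.$$

Below, terms with the factor $J-j$ are omitted when $j=J$.

LEMMA 5.1. *The function $v$ vanishes at $j=1$, is nondecreasing in $j$, and is nonincreasing in $J$. Moreover,*

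$$r(j-1)+(J-j)[v(j+1,J)-v(j,J)]-j\,v(j,J)\le J. \tag{7}$$

LEMMA 5.2. *Fix $K,a,b$, an integer $2\le J\le K$, and $\varepsilon>0$. Let the answers cycle through the first $J$ choices. For all large $\Lambda$, every status of this sequence with $n\le(\theta(J)-\varepsilon)\Lambda$ is continuing.*

PROOF OF THEOREM 5.1. (a) From (6), $R_1(2)=3/2$, $R_1(3)=17/9$ and $R_1(4)=71/32$. These give $1/6<10/51<57/284$. Since $57/284>1/5$, it suffices to show that $\theta(J)<1/5$ for $J\ge5$.

Put $q=1/J$. The first five terms of $R_1(J)=\sum_{k=0}^{J-1}\prod_{i=1}^k(1-iq)$ sum to $5-20q+48q^2-56q^3+24q^4$. Hence

$$(1+5q)R_1(J)\ge5+qP(q),\qquad P(q)=5-52q+184q^2-256q^3+120q^4.$$

On $[0,1/5]$ we have $P''>0$, and $P'(1/5)=-5.28$. So $P\ge P(1/5)=0.104$ on this interval. Thus $1/R_1(J)<1/5+q$.

(b) The set $\{m\ge1,\ \rho Z\ge\theta_K\Lambda\}$ is closed under adding answers. Put $J=j+s$ and

$$V=\theta_K\Lambda\,v(j,J)/y.$$

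An answer for one of the $J-j$ choices with count $m-1$ changes $(j,J)$ to $(j+1,J)$. Each of these choices has $y_k=y-1<y$. An answer for any other non-leader keeps $j$ fixed and does not decrease $J$, so it does not increase $V$.

By (7), the left side of (4) is at most $\theta_K\Lambda J$. The right side is at least $Z(j+s\rho)\ge\rho ZJ\ge\theta_K\Lambda J$. Lemma 4.1(b) applies.

(c) Since $m\ge n/K$, we have $\rho\to1$ as $n\to\infty$, so (b) gives the upper bound. For the lower bound, use Lemma 5.2 with $J=\min\{K,4\}$. The cyclic sequence has a strict leader once in every $J$ answers. □

PROOF OF LEMMA 5.1. The function $u$ is increasing and concave in $j$. We have $u(1,1)=-1$. For $J\ge2$, the inequality $u(1,J)\le0$ is equivalent to $\theta(J)\le\theta_K$. With $\delta(j,J)=u(j+1,J)-u(j,J)$, recursion (6) becomes

$$j\,u(j,J)=r(j-1)-j-(J-j)(1-\delta(j,J)). \tag{8}$$

Equivalently, $r(j-1)-J+(J-j)u(j+1,J)=Ju(j,J)$. This gives (7) if $j=J$ or $u(j+1,J)\ge0$. Otherwise both values of $v$ in (7) vanish, and

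$$r(j-1)-J=Ju(j,J)-(J-j)u(j+1,J)\le j\,u(j+1,J)<0.$$

Next we show that $\delta(j,J)\le1$ for $2\le j<J$. By concavity it suffices to take $j=2$, where (8) makes the claim equivalent to $u(2,J)\le r/2-1$. For $J=3$ we have $u(2,3)=5r/9-4/3$, and the claim holds because $r\le6$. For $J\ge4$, the inequality $u(1,J)\le0$ gives $u(2,J)\le J/(J-1)\le4/3$. This suffices because $r\ge284/57>14/3$.

Finally, let $J<K$ and $\epsilon_j=u(j,J)-u(j,J+1)$ for $2\le j\le J$. Subtracting the two instances of (8) gives

$$J\epsilon_j=1-\delta(j,J+1)+(J-j)\epsilon_{j+1}.$$

Downward induction from $j=J$ shows that $\epsilon_j\ge0$. □

PROOF OF LEMMA 5.2. From a status of the sequence, ask until the largest count rises or $J$ answers have arrived. Let $m\to\infty$. These answers become uniform on the first $J$ choices, $\pi$ tends to $1/J$, and $Z$ changes by a factor $1+o(1)$. The limit is the marking experiment, which lasts at most $J$ draws.

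Write $R=R_j(J)$, and let $j_t$ be the number of marked items at time $t$. The experiment ends at the next draw with probability $j_t/J$, so $E\sum_{t<\tau}j_t/J=1$. Therefore

$$G\ge\frac{\Lambda}{Z}\left(1-\frac RJ-o(1)\right)-R-o(1),$$

with error terms independent of $\Lambda$. We have $1-R/J\ge\theta(J)R$ because $R\le R_1(J)$. Also $Z\le(\theta(J)-\varepsilon/2)\Lambda$ for large $\Lambda$. So $G>0$ whenever $m$ exceeds a constant independent of $\Lambda$.

Only finitely many statuses remain. From each of them, the same strategy asks at a tie with positive probability and costs at most $J$. They too are continuing for large $\Lambda$. □

Taking $J=2$ shows that the largest count reaches $(1/12-o(1))\Lambda$ in some run. So Theorem 4.2 is asymptotically sharp for every fixed $K,a,b$.

### 5.2 The Longest Run

After the deadline only ties continue, but trailing choices can still prolong a run by catching up. Put $\mu_J=1/12$ for $2\le J\le9$ and $\mu_J=(J-2)/J^2$ for $J\ge10$. Thus $\mu_J$ is the minimum of $1/12$ and the numbers $(i-2)/i^2$ for $3\le i\le J$.

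THEOREM 5.2. *Fix $K,a,b$ and let $\Lambda\to\infty$. The longest run has $(h_K+o(1))\Lambda$ answers, where*

$$h_K=\max_{2\le J\le K}\ \max_{z\in[0,1]^{K-J}}\ \min\left\{\mu_J\Big(J+\sum_iz_i\Big),\ \frac{J-1}{J+\sum_iz_i^d}\right\}. \tag{9}$$

*For $K\le9$, $h_K=K/12$. For $K\ge10$, $h_K<K/12$ and $1-2/K\le h_K\le1-1/K$.*

PROOF. *Values.* Clearly $h_K\le\min\{K/12,\,1-1/K\}$. Taking $J=K$ gives $K/12$ for $K\le9$ and $1-2/K$ for $K\ge10$. If $K\ge10$, the equality $h_K=K/12$ would require $J\le9$, all $z_i=1$, and $8/K\ge K/12$. This is impossible.

In the rest of the proof we use the fact that $w(b+k)/w(b+m)\to z^d$ when $m\to\infty$ and $k/m\to z$.

*Lower bound.* Fix $J$, $z$ and $0<\mu<\mu_J$ such that

$$\mu\Big(J+\sum z_i\Big)\Big(J+\sum z_i^d\Big)<J-1.$$

Let $m=\lfloor\mu\Lambda\rfloor$. We build a run in three phases.

First, alternate between two choices until both have count $m$. All these statuses are continuing by Lemma 5.2.

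Second, raise choices $3,\dots,J$ to $m$, one after another. While choice $i$ rises, $j=i-1$, $1/\pi\le i+o(1)$ and $Z\le im+O(1)$. Hence $g\ge(i-2)/(i^2\mu)-1-o(1)>0$.

Third, raise the remaining choices to $\lfloor z_im\rfloor$. Here $j\ge J$, $1/\pi\le J+\sum z_i^d+o(1)$ and $Z\le m(J+\sum z_i)+O(1)$. Again $g>0$.

The run has at least $(\mu(J+\sum z_i)-o(1))\Lambda$ answers. Taking the supremum over $J,z,\mu$ gives (9).

*Upper bound.* For $K\le9$ it follows from Theorem 4.2, so let $K\ge10$. Call a status *late* if $n\ge\Lambda/4$. For large $\Lambda$, Theorem 5.1 shows that every late status with a strict leader is stopping.

Let $N(x)$ be the number of choices with count at least $m-\sqrt\Lambda$. We claim that, uniformly over late continuing statuses,

$$\Lambda\,(N(x)-1)\,\pi/Z\ge1-o(1). \tag{10}$$

From such a status, the optimal strategy asks at least once and stops no later than the first answer for a leader. At each step, that answer has probability at least $1/K$. Until it arrives, $\pi/Z$ decreases and $g\le4$. Also $j(X_t)\le N(x)$ for $t\le\sqrt\Lambda$. If the left side of (10) were at most $1-\varepsilon$, then (2) would give

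$$G(x)\le-\varepsilon+4\sum_{t>\sqrt\Lambda}(1-1/K)^t<0$$

for large $\Lambda$. This contradiction proves (10).

Now take a longest run. By the lower bound, it contains late continuing statuses. Let $x^0$ be the first and $x$ the last of them. All statuses from $x^0$ to $x$ are ties, so $m$ is constant on this stretch. The number $N$ never decreases on it, and rises by at most one per answer.

Pass to a subsequence along which the run length divided by $\Lambda$ tends to its limit superior. We may also assume that $m/\Lambda\to\mu$, that $N(x)=J\ge2$ is constant, and that the other $K-J$ counts of $x$, divided by $m$, tend to $z$. The limit superior is then $\mu(J+\sum z_i)$. By (10) at $x$, it is at most $(J-1)/(J+\sum z_i^d)$.

It remains to show that $\mu\le\mu_J$. Theorem 4.2 gives $\mu\le1/12$, so assume $J\ge10$. If $N(x^0)=J$ along a further subsequence, then $J\mu\le1/4$, and so $\mu\le(J-2)/J^2$. Otherwise, consider the status just before $N$ rises from $J-1$ to $J$. It has $J$ counts within $\sqrt\Lambda+1$ of $m$, so $\pi\le1/J+o(1)$ and $Z\ge Jm-o(\Lambda)$. There (10) gives $J-2\ge J^2\mu$. □

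COROLLARY 5.1. *If $d=1$, then $h_{10}=\sqrt{2/3}$, and $h_K=\sqrt{(K-2)(K-3)}/(K-1)$ for $K\ge11$.*

PROOF. With $T=J+\sum z_i\in[J,K]$, the minimum in (9) is $\min\{\mu_JT,(J-1)/T\}$. It is at most $\sqrt{\mu_J(J-1)}$, which increases with $J$. For $J=K-1$ this bound is attained at $T=\sqrt{(J-1)/\mu_J}$, which lies in $[K-1,K]$. The remaining case $J=K$ gives $(K-2)/K\le(K-2)/T$, which is no larger. □

## 6. NUMERICAL EXAMPLES

Table 2 lists the limits proved above. They describe worst cases over runs, not average costs.

**Table 2: Asymptotic worst cases, in units of $\Lambda$**

| Number of choices | Largest count | Deadline for a strict leader | Longest run |
|---|---|---|---|
| $2$ | $1/12$ | $1/6$ | $1/6$ |
| $3$ | $1/12$ | $10/51$ | $1/4$ |
| $4\le K\le9$ | $1/12$ | $57/284$ | $K/12$ |
| $10$, with $d=1$ | $1/12$ | $57/284$ | $\sqrt{2/3}$ |
| $K\ge11$, with $d=1$ | $1/12$ | $57/284$ | $\sqrt{(K-2)(K-3)}/(K-1)$ |

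For a finite example, take $a=6$ and $b=2$ as in [6], and let $L/C=1000$. Then $\Lambda=4000$ and $M_*=330$, so no choice ever receives more than 330 answers, whatever $K$ is. With four choices, a run has at most 1317 answers, and Theorem 5.1(b) accepts every strict leader from the 807th answer onward. We have not optimized the constant 25 in Theorem 4.3, which is too large to help at this value of $L/C$.

## 7. RELATED WORK

The closest work is that of Gao et al. [6]. The profit model, the two-choice case of Theorem 4.1 and the bound (1) are theirs. Monotonicity properties like those in Lemma 4.2(a) appear there as observations. CrowdScreen [12] optimizes stopping under fixed error rates, and Chen et al. [3] allocate a labeling budget among questions with Beta priors.

When $d=1$, the answers follow a Pólya urn and $\pi_i$ is the posterior mean of cell $i$ under a symmetric Dirichlet prior. Our problem then becomes Bayes sequential selection of the most probable multinomial cell with linear loss. Moriguti and Robbins [11] analysed two cells, and Ray [14] bounded maximum sample sizes of Bayes sequential procedures. Ramey and Alam [13] studied Bayes selection of the most probable of several cells, and Hwang and Kim [8] tabulated continuation sets for the least probable cell. We claim no novelty for the posterior calculation or for the existence of a horizon of order $\Lambda$. We know of no earlier version of Theorems 4.2, 4.3, 5.1 or 5.2 for $K\ge3$.

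Several recent methods stop on the two largest counts. Abraham et al. [1] and Jain et al. [9] give such rules with error guarantees. Aggarwal et al. [2] use a two-count Beta posterior as an approximation to a Dirichlet criterion. For a known vector of answer frequencies, Huang et al. [7] prove that the top two counts and the total attain the optimal sampling rate as the error level tends to zero. Theorem 4.3 is a different kind of statement: it is an exact inclusion between cost-optimal stopping regions, at a finite cost ratio and uniformly in $K$.

Bounding a stopping value by a potential is standard [4], as is building multi-hypothesis tests from pairwise ones [10]. The additional step in Theorem 4.3 is to weight the pairwise values so that their sampling costs add up to at most one answer.

## 8. CONCLUSION

Under a symmetric Dirichlet prior and a large loss-to-cost ratio, additional choices do not raise the termination bound on the leader's count. They do postpone the deadline for a strict leader, but asymptotically only up to four choices. Beyond that point they lengthen the worst run through ties alone, in proportion to $K$ up to nine choices and never past $\lceil\Lambda\rceil$ answers. We leave open the case of asymmetric priors, and whether the optimal strategy can be evaluated in time polynomial in both $K$ and $\Lambda$.
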